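\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\xb}{\pmb{x}}
\newcommand{\yb}{\pmb{y}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\vb}{\pmb{v}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\cf}{\bar{\chi}_f}

\begin{document}
\title{The Largest Gain over Clique Covering for Unicast Index Codes with Given Read and Write Localities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{read locality} $r$ of an index code bounds the number of coded symbols that a receiver observes per demanded symbol. Its \emph{write locality} $w$ bounds the number of coded symbols that depend on any one message, per symbol of that message. For $r=1$, fractional clique covering is known to be optimal in single unicast problems and in unicast problems with three receivers. In this paper we find the largest possible gain over clique covering for every pair $(r,w)$. Consider a unicast problem with any number of receivers, each demanding at most $d$ messages and observing a fixed set of codeword positions, and let $\sigma=\sqrt{d(r-1)(w-1)}$. We prove that every index code with localities $(r,w)$, linear or not, has rate at least $1-\sigma$ times the fractional clique covering number. For $\sigma\leq 1$, no larger factor holds for all such problems. For $\sigma>1$, there are problems in which linear codes have bounded rate while the fractional clique covering number grows polynomially in the number of messages. Hence clique covering is optimal up to a constant factor on this whole class if and only if $d(r-1)(w-1)<1$. The converse rounds an arbitrary code to a fractional clique cover, using the principal partitions of conditional entropy functions of the codeword.
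\end{abstract}

\section{Introduction} \label{sec:introduction}

In index coding, one transmitter serves several receivers over a noiseless broadcast link, and each receiver already holds some of the messages as side information~\cite{BK,BBJK}. The cost of a code is its \emph{broadcast rate}, the codeword length divided by the message length. The simplest coding technique is clique covering. It transmits sums of message symbols, chosen so that each receiver served by a sum knows all the other terms. More elaborate codes can do far better: there are problems of bounded optimal rate in which the rate of clique covering grows polynomially with the number of messages~\cite{BKL}.

Clique covering has two advantages that the rate does not measure. First, a receiver reads only as many coded symbols as it demands. The number of symbols read per demanded symbol is the \emph{locality} of a code~\cite{HL,NKL}, which we call its \emph{read locality} $r$. It determines how long a receiver must listen, and it is related to privacy~\cite{KSCF}. Second, a message influences only as many coded symbols as it contains. We call the number of coded symbols that depend on a message, divided by the message length, the \emph{write locality} $w$. It determines how much of the codeword must be recomputed when one message is replaced. Scalar linear codes with small $w$ are the low density index codes of Haviv and Langberg~\cite{HL}. The two requirements have also been studied together in channel coding~\cite{MCW} and in data compression~\cite{VCT}. Clique covering has $r=w=1$, and we ask how much of these advantages must be given up to improve on its rate.

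We work with \emph{unicast} problems having messages $\xb_1,\dots,\xb_N$ and receivers $u_1,\dots,u_n$. Receiver $u_i$ demands the messages indexed by a nonempty set $W_i$ and holds those indexed by $K_i\subseteq[N]\setminus W_i$. The sets $W_1,\dots,W_n$ partition $[N]$. The remaining indices $Y_i=[N]\setminus(W_i\cup K_i)$ form the \emph{interference} at $u_i$. In a \emph{single unicast} problem, $W_i=\{i\}$ for all $i$.

At $r=1$, fractional clique covering is optimal among all codes for single unicast problems~\cite{NKL,NKLD}. Joy and Natarajan~\cite{JN} proved the same for unicast problems with three receivers, by showing that the associated graphs are perfect and treating the exceptional cases with entropy arguments. They left larger localities open. For $r>1$, the trade-off is known among all codes for the directed $3$-cycle, among linear codes for all directed cycles, and among scalar linear codes when the minrank is $N-1$~\cite{NKLD}. The lower bounds of~\cite{HL} concern scalar linear codes on random graphs.

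In this paper we determine, for every $(r,w)$, the largest factor by which a code can beat clique covering. Suppose that each receiver demands at most $d$ messages, and let $\cf$ be the rate of fractional clique covering. We show that every code in which the receivers read fixed sets of positions has rate
\begin{equation} \label{eq:intro}
\beta\;\geq\;\Big(1-\sqrt{d(r-1)(w-1)}\,\Big)\,\cf .
\end{equation}
There is no restriction on the number of receivers, the alphabet or the message length, and the code may be non-linear. When $d(r-1)(w-1)\leq1$, the factor in~\eqref{eq:intro} is the best that holds for all such problems. When $d(r-1)(w-1)>1$, the gain over clique covering can be polynomial in $N$. For single unicast problems, this transition lies on the curve $1/r+1/w=1$. We do not claim that~\eqref{eq:intro} is tight for each individual problem.

The case $r=1$ of~\eqref{eq:intro} contains the locality-one converses of~\cite{NKL,JN}. For single unicast problems with $(r-1)(w-1)<1$, we obtain an $\Omega(N/\log N)$ lower bound on random graphs that covers non-linear codes, and we show that the optimal rate is NP-hard to approximate within $N^{1-\eta}$. We also exhibit problems in which either locality alone can be kept close to one at rate $O(\log N)$, whereas keeping both below a fixed number smaller than two requires rate $\Omega(\sqrt N)$.

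Our converse attaches to each coded symbol a \emph{signal level} for every message and an \emph{interference level} for every receiver. The levels are defined through the principal partition of a polymatroid~\cite{Fuj}. Comparing them with a common threshold produces a clique, and the two localities bound the probability that a message is left out. Section~\ref{sec:model} describes the model and the results that we quote. Section~\ref{sec:prelim} develops the levels and the code constructions. Section~\ref{sec:main} proves the main theorem and its consequences.

\emph{Notation:} We write $[N]=\{1,\dots,N\}$, and $\Fb_q$ is the field of size $q$. Subvectors are written as $\xb_U=(\xb_j,j\in U)$ and $\cb_A=(c_s,s\in A)$. For a real function $z$ on a finite set, $z(A)=\sum_{s\in A}z(s)$.

\section{System Model and Background} \label{sec:model}

\subsubsection*{The graph of a unicast problem}

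The \emph{underlying undirected graph} $G_u$ of a unicast problem $\Bc$ has vertex set $[N]$. Messages $j\in W_i$ and $j'\in W_{i'}$ are adjacent if $j'\in K_i$ and $j\in K_{i'}$. In particular, two demands of one receiver are never adjacent. This is the graph that~\cite{JN} associates with the equivalent single unicast problem of $\Bc$.

The \emph{fractional clique covering number} $\cf(G_u)$ is the least total weight of a non-negative weighting of the cliques that covers each vertex with weight at least one. If a random clique contains each vertex with probability at least $p>0$, then $\cf(G_u)\leq1/p$. If all cliques have at most $\omega$ vertices, then $\cf(G_u)\geq N/\omega$.

\subsubsection*{Read and write locality}

The messages lie in $\Ac^m$, where $\Ac$ is a finite alphabet with $|\Ac|\geq2$. The encoder maps them to a codeword $\cb\in\Ac^\ell$, and the rate is $\beta=\ell/m$. Receiver $u_i$ has a \emph{read set} $R_i\subseteq[\ell]$ that does not depend on the values of the messages. The code is \emph{valid} if $\cb_{R_i}$ and $\xb_{K_i}$ determine $\xb_{W_i}$ for every $i$. The \emph{write set} $S_j$ consists of the positions $s$ at which $c_s$ depends on $\xb_j$, that is, $c_s$ differs on some two message tuples that differ only in $\xb_j$. Decodability implies $|R_i|\geq m|W_i|$ and $|S_j|\geq m$.

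\begin{definition}
Let $r,w\geq1$. A code has \emph{localities} $(r,w)$ if
\begin{equation*}
|R_i|\leq r\,m|W_i| \quad\text{and}\quad |S_j|\leq w\,m
\end{equation*}
for all $i\in[n]$ and $j\in[N]$. The infimum of the rates of valid codes with these localities, over all $\Ac$ and $m$, is $\beta_\Bc^*(r,w)$. An argument equal to $\infty$ means that the corresponding constraint is dropped.
\end{definition}

The function studied in~\cite{NKL,JN} is $\beta_\Bc^*(r,\infty)$. An optimal fractional clique cover can be chosen to have rational weights and to cover each vertex with weight exactly one. Splitting the messages according to these weights and sending one sum per clique gives a code of rate $\cf(G_u)$ with localities $(1,1)$, over any finite field. Therefore
\begin{equation} \label{eq:clique}
\beta_\Bc^*(r,w)\leq\cf(G_u)\quad\text{for all } r,w\geq1.
\end{equation}

We describe a \emph{linear code} for a single unicast problem by $\ell\times m$ matrices $E_j$ and $m\times\ell$ matrices $D_i$ over $\Fb_q$ such that
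\begin{equation} \label{eq:linear}
D_iE_i=I,\qquad D_iE_j=0\ \text{ for } j\in Y_i.
\end{equation}
The codeword is $\cb=\sum_jE_j\xb_j$. Then $D_i\cb$ is the sum of $\xb_i$ and a function of $\xb_{K_i}$. The set $R_i$ indexes the nonzero columns of $D_i$, and $S_j$ indexes the nonzero rows of $E_j$.

\subsubsection*{Combinatorial background}

A \emph{polymatroid} on a finite set $\Omega$ is a non-decreasing submodular function $h$ on the subsets of $\Omega$ with $h(\emptyset)=0$. Let $P(h)$ be the set of non-negative functions $z$ on $\Omega$ with $z(A)\leq h(A)$ for all $A\subseteq\Omega$.

\begin{theorem}[{\cite{Edm}, \cite[Chs.~44 and~46]{Sch}}] \label{thm:edmonds}
Let $f$ and $g$ be polymatroids on $\Omega$. Then $P(f+g)=P(f)+P(g)$, and
\begin{equation*}
\max_{z\in P(f)\cap P(g)}z(\Omega)=\min_{A\subseteq\Omega}\big(f(A)+g(\Omega\setminus A)\big).
\end{equation*}
\end{theorem}

Let $[a]_q=(q^a-1)/(q-1)$. The Grassmann graph $J_q(2k+1,k)$ has the $k$-dimensional subspaces of $\Fb_q^{2k+1}$ as vertices. Two of them are adjacent if their intersection has dimension $k-1$.

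\begin{theorem}[{\cite[Sec.~9.3]{BCN}}] \label{thm:grassmann}
The graph $J_q(2k+1,k)$ is connected and regular. Its distinct eigenvalues are
\begin{equation*}
q^{t+1}[k-t]_q[k+1-t]_q-[t]_q,\qquad t=0,\dots,k.
\end{equation*}
\end{theorem}

\section{Technical Preliminaries} \label{sec:prelim}

The first two subsections prepare the converse. The last two provide the codes used for achievability.

\subsection{The Levels of a Polymatroid}

Let $h$ be a polymatroid on $\Omega$, and let $\theta\geq0$. By submodularity, the sets $A$ that minimize $h(A)-\theta|A|$ are closed under union. Denote the largest minimizer by $L_h(\theta)$. These sets form the principal partition of $h$, and the next two lemmas are standard facts about it~\cite{Top,Fuj}. We include their short proofs.

\begin{lemma} \label{lma:nested}
Let $g$ and $h$ be polymatroids on $\Omega$ such that $h-g$ is non-decreasing. If $0\leq\theta\leq\theta'$, then $L_h(\theta)\subseteq L_g(\theta')$.
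\end{lemma}
\begin{proof}
Put $A=L_h(\theta)$ and $B=L_g(\theta')$. Using in turn the submodularity of $g$, the hypothesis on $h-g$, and the optimality of $A$, we get
\begin{align*}
g(A\cup B)-g(B)&\leq g(A)-g(A\cap B)\\
&\leq h(A)-h(A\cap B)\leq\theta\,|A\setminus B|.
\end{align*}
Since $\theta\leq\theta'$, the set $A\cup B$ also minimizes $g(\cdot)-\theta'|\cdot|$. As $B$ is the largest minimizer, $A\subseteq B$.
\end{proof}

Assume now that $h(\{s\})\leq1$ for all $s\in\Omega$. Then $h(A)-|A|$ is non-increasing in $A$, so $L_h(1)=\Omega$. Define the \emph{level} of $s$ as
\begin{equation*}
\pi_h(s)=\inf\{\theta\geq0: s\in L_h(\theta)\}\in[0,1].
\end{equation*}

\begin{lemma} \label{lma:levels}
We have $\pi_h\in P(h)$. Moreover, $\pi_h(T)=h(T)$ for every set $T$ of the form $\{s:\pi_h(s)\leq\theta\}$ or $\{s:\pi_h(s)<\theta\}$.
\end{lemma}
\begin{proof}
Let $\theta_1<\dots<\theta_t$ be the values of $\pi_h$. Put $A_0=\emptyset$ and $A_a=\{s:\pi_h(s)\leq\theta_a\}$ for $a\in[t]$. By Lemma~\ref{lma:nested} with $g=h$, the sets $L_h(\theta)$ grow with $\theta$. Thus $L_h(\theta)=A_a$ for $\theta$ slightly above $\theta_a$, and $L_h(\theta)=A_{a-1}$ for $\theta\geq0$ slightly below $\theta_a$. By continuity, both $A_{a-1}$ and $A_a$ minimize $h(\cdot)-\theta_a|\cdot|$. If $\theta_1=0$, this assertion about $A_0$ follows instead from $h\geq0$. Consequently,
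\begin{equation} \label{eq:step}
h(B)-h(A_{a-1})\geq\theta_a|B\setminus A_{a-1}|\quad\text{for } B\supseteq A_{a-1},
\end{equation}
with equality for $B=A_a$. Adding the equalities gives $h(A_a)=\pi_h(A_a)$ for all $a$, which is the second claim.

For any $A\subseteq\Omega$, submodularity and~\eqref{eq:step} give
\begin{align*}
h(A)&=\sum_{a}\big(h(A\cap A_a)-h(A\cap A_{a-1})\big)\\
&\geq\sum_{a}\big(h((A\cap A_a)\cup A_{a-1})-h(A_{a-1})\big)\\
&\geq\sum_a\theta_a\,|(A\cap A_a)\setminus A_{a-1}|=\pi_h(A). \qedhere
\end{align*}
\end{proof}

From here on, a sum with weights $z(s)$ runs only over those $s$ for which $z(s)>0$.

\begin{lemma} \label{lma:harmonic}
Let $z$ and $b$ be non-negative functions on a finite set, and let $B_t=\{s:b(s)\leq t\}$. Suppose that $z(B_t)\leq b(B_t)$ for all $t\geq0$. Then $b(s)>0$ whenever $z(s)>0$, and
\begin{equation*}
\sum_s\frac{z(s)}{b(s)}\leq\big|\{s:b(s)>0\}\big|.
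\end{equation*}
\end{lemma}
\begin{proof}
The first claim is the case $t=0$ of the hypothesis. Since $1/b(s)=\int_{b(s)}^\infty t^{-2}\,dt$, the sum equals $\int_0^\infty z(B_t)\,t^{-2}\,dt$. This is at most $\int_0^\infty b(B_t)\,t^{-2}\,dt=|\{s:b(s)>0\}|$.
\end{proof}

\subsection{Signal and Interference Levels of an Index Code}

Fix a valid code for a unicast problem. Let the messages be independent and uniform on $\Ac^m$, and take logarithms to the base $|\Ac|$. For $U\subseteq[N]$, define
\begin{equation*}
h_U(A)=H(\cb_A\,|\,\xb_{[N]\setminus U}),\qquad A\subseteq[\ell].
\end{equation*}
Each $h_U$ is a polymatroid on $[\ell]$ with $h_U(\{s\})\leq1$. The \emph{signal level} $\gamma_j(s)$ of message $j$ at position $s$ is the level of $s$ in $h_{\{j\}}$. The \emph{interference level} $\alpha_i(s)$ of $u_i$ is the level of $s$ in $h_{Y_i}$.

\begin{lemma} \label{lma:order}
If $j\in Y_i$, then $\gamma_j(s)\leq\alpha_i(s)$ for every $s\in[\ell]$.
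\end{lemma}
\begin{proof}
The difference
\begin{equation*}
h_{Y_i}(A)-h_{\{j\}}(A)=I(\cb_A;\xb_{Y_i\setminus\{j\}}\,|\,\xb_{[N]\setminus Y_i})
\end{equation*}
is non-decreasing in $A$. Apply Lemma~\ref{lma:nested} with $\theta'=\theta$.
\end{proof}

Next we divide the positions read by a receiver among its demands, in such a way that the two localities control the two levels.

\begin{lemma} \label{lma:assign}
For each $i\in[n]$ there are non-negative functions $z_j$, $j\in W_i$, on $[\ell]$ with the following properties. For every $s$, $\sum_{j\in W_i}z_j(s)\leq1$. For every $j\in W_i$, we have $z_j([\ell])=m$ and
\begin{align}
\sum_s z_j(s)\,\frac{\alpha_i(s)}{1-\alpha_i(s)}&\leq|R_i|-m|W_i|, \label{eq:read}\\
\sum_s z_j(s)\,\frac{1-\gamma_j(s)}{\gamma_j(s)}&\leq|S_j|-m. \label{eq:write}
\end{align}
Both denominators are positive whenever $z_j(s)>0$.
\end{lemma}
\begin{proof}
Write $R,W,K$ for $R_i,W_i,K_i$, and put $h=h_{Y_i}$. For $A\subseteq R$, let
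\begin{equation*}
f(A)=|A|-h(R)+h(R\setminus A),\quad g(A)=\sum_{j\in W}h_{\{j\}}(A).
\end{equation*}
Both are polymatroids on $R$. In particular, $f$ is non-decreasing because adding one element increases $h$ by at most one.

\emph{Choice of the functions.} Let $A\subseteq R$ and $B=R\setminus A$. Since $u_i$ can decode,
\begin{align}
m|W|&=I(\xb_W;\cb_R|\xb_K) \nonumber\\
&=I(\xb_W;\cb_B|\xb_K)+I(\xb_W;\cb_A|\cb_B,\xb_K). \label{eq:decode}
\end{align}
The messages are independent, so for $j\notin U$,
\begin{equation*}
I(\xb_j;\cb_B|\xb_U)\leq I(\xb_j;\cb_B|\xb_{[N]\setminus\{j\}})=h_{\{j\}}(B).
\end{equation*}
By the chain rule, the first term in~\eqref{eq:decode} is therefore at most $g(B)$. The second term is at most
\begin{equation*}
|A|-H(\cb_A|\cb_B,\xb_K,\xb_W)=f(A).
\end{equation*}
Thus $f(A)+g(R\setminus A)\geq m|W|$ for all $A\subseteq R$.

Theorem~\ref{thm:edmonds} now gives $z\in P(f)\cap P(g)$ with $z(R)\geq m|W|$, and a decomposition $z=\sum_{j\in W}z_j$ in which $z_j\geq0$ and $z_j(A)\leq h_{\{j\}}(A)$ for $A\subseteq R$. Extend these functions by zero outside $R$, so that $z_j\in P(h_{\{j\}})$. Since $z_j(R)\leq h_{\{j\}}(R)\leq m$ for each $j\in W$, every $z_j$ has total weight exactly $m$. Also $z(s)\leq f(\{s\})\leq1$ for $s\in R$.

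\emph{Proof of~\eqref{eq:write}.} For $T=\{s:\gamma_j(s)\leq t\}$, Lemma~\ref{lma:levels} gives $z_j(T)\leq h_{\{j\}}(T)=\gamma_j(T)$. If $s\notin S_j$, then $c_s$ is a function of the other messages, and $\gamma_j(s)\leq h_{\{j\}}(\{s\})=0$. Hence Lemma~\ref{lma:harmonic} yields $\sum_sz_j(s)/\gamma_j(s)\leq|S_j|$. Subtracting $z_j([\ell])=m$ proves~\eqref{eq:write}.

\emph{Proof of~\eqref{eq:read}.} Let $b(s)=1-\alpha_i(s)$ for $s\in R$. Given $t\geq0$, put $T=\{s\in[\ell]:\alpha_i(s)<1-t\}$, so that $\{s\in R:b(s)\leq t\}=R\setminus T$. By submodularity and Lemma~\ref{lma:levels},
\begin{align*}
h(R)-h(R\cap T)&\geq h(R\cup T)-h(T)\\
&\geq\alpha_i(R\cup T)-\alpha_i(T)=\alpha_i(R\setminus T).
\end{align*}
It follows that
\begin{equation*}
z(R\setminus T)\leq f(R\setminus T)\leq|R\setminus T|-\alpha_i(R\setminus T)=b(R\setminus T).
\end{equation*}
Lemma~\ref{lma:harmonic}, applied on $R$, gives $\sum_sz(s)/(1-\alpha_i(s))\leq|R|$. Subtracting $z(R)=m|W|$ proves~\eqref{eq:read} with $z$ in place of $z_j$. This suffices because $z_j\leq z$.
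\end{proof}

\subsection{Two Operations on Linear Codes}

The first operation lowers the read locality. Each receiver reads a fraction of many copies of the original codeword and treats what it has read as a cache. The delivery scheme of Maddah-Ali and Niesen~\cite{MN} supplies the rest. A similar cancellation is used in the repair of zigzag codes~\cite{TWB}.

\begin{lemma} \label{lma:cache}
Suppose that a single unicast problem has a linear code of rate $\lambda$, and let $p\in(0,1]$ be rational. Then it has a linear code over the same field with read locality at most $1+(\lambda-1)p$ and rate at most $\lambda-1+1/p$.
\end{lemma}
\begin{proof}
Let $D_i$ be the decoding matrices of the given code. Choose an integer $M\geq N$ such that $t=pM$ is an integer. Let each new message consist of one block for every $t$-subset $T$ of $[M]$. Apply the given code to the blocks indexed by $T$, and call the result $\yb(T)$. Transmit all the $\yb(T)$. For every $(t+1)$-subset $Q$ of $[M]$, also transmit
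\begin{equation*}
\vb(Q)=\sum_{a\in Q\cap[N]}D_a\,\yb(Q\setminus\{a\}).
\end{equation*}
The rate is $\lambda+(M-t)/(t+1)\leq\lambda-1+1/p$.

Receiver $u_i$ needs $D_i\yb(T)$ for every $T$. If $i\in T$, it reads $\yb(T)$. If $i\notin T$, it reads $\vb(T\cup\{i\})$. The term $a=i$ of this sum is $D_i\yb(T)$. Every other term involves a set that contains $i$, so $u_i$ can compute and remove it. These linear decoders satisfy~\eqref{eq:linear}. A fraction $p$ of the sets $T$ contain $i$, so the read locality is at most $p\lambda+(1-p)$.
\end{proof}

The second operation exchanges the localities. The \emph{reverse} of a single unicast problem has side information sets $K'_j=\{i:j\in K_i\}$. It has the same graph $G_u$.

\begin{lemma} \label{lma:reverse}
If a single unicast problem has a linear code with localities $(r,w)$, then its reverse has a linear code of the same rate with localities $(w,r)$.
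\end{lemma}
\begin{proof}
Take $E'_i=D_i^{\sf T}$ and $D'_j=E_j^{\sf T}$. Then $D'_jE'_i=(D_iE_j)^{\sf T}$, so~\eqref{eq:linear} holds for the reverse problem. The read and write sets are interchanged.
\end{proof}

\subsection{The Subspace Problem $\Bc_{k,q}$}

We need problems in which clique covering is poor although the optimal rate is close to two. As in~\cite{BKL}, we obtain the gap from incidences in a finite geometry.

The messages of the single unicast problem $\Bc_{k,q}$ are indexed by the pairs $(X_j,V_j)$ of subspaces with $X_j\oplus V_j=\Fb_q^{2k+1}$ and $\dim V_j=k\geq1$. Receiver $u_i$ knows $\xb_j$, for $j\neq i$, unless $V_j\subseteq X_i$. Each pair can be specified by a basis of the whole space, so $N\leq q^{(2k+1)^2}$.

\begin{lemma} \label{lma:subspace}
The problem $\Bc_{k,q}$ has a linear code of rate $2+1/k$, and $\cf(G_u)\geq\sqrt q$.
\end{lemma}
\begin{proof}
Let the columns of $E_j$ be a basis of $V_j$. Let $D_i$ be the matrix with kernel $X_i$ and $D_iE_i=I$. Then~\eqref{eq:linear} holds with $m=k$ and $\ell=2k+1$.

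Let $Z$ be the inclusion matrix of $k$-dimensional subspaces against $(k+1)$-dimensional subspaces. It is square, say of order $M$, and all its row and column sums equal $[k+1]_q$. The matrix $ZZ^{\sf T}-[k+1]_qI$ is the adjacency matrix of $J_q(2k+1,k)$. By Theorem~\ref{thm:grassmann}, the eigenvalues of $ZZ^{\sf T}$ are $q^t[k+1-t]_q^2$ for $0\leq t\leq k$, and the one with $t=0$ is simple. Since $[k+1-t]_q\leq q^{-t}[k+1]_q$, the second largest singular value of $Z$ is at most $[k+1]_q/\sqrt q$.

Consider a nonempty clique of $G_u$. Let $\Xc$ and $\Vc$ be the sets of subspaces $X_j$ and $V_j$ that occur in it. No member of $\Vc$ lies in a member of $\Xc$. Splitting the indicator vectors of these sets into constant and zero-sum parts gives
\begin{equation*}
0=\pmb{1}_\Vc^{\sf T}Z\pmb{1}_\Xc\geq[k+1]_q\left(\frac{|\Vc||\Xc|}{M}-\sqrt{\frac{|\Vc||\Xc|}{q}}\right).
\end{equation*}
Hence $\min\{|\Vc|,|\Xc|\}\leq M/\sqrt q$. By symmetry, each subspace of dimension $k$ or $k+1$ occurs in exactly $N/M$ pairs. The clique therefore has at most $N/\sqrt q$ vertices.
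\end{proof}

\section{The Optimal Gain over Clique Covering} \label{sec:main}

We first state the main result. We then prove its achievability and converse parts, and derive its consequences.

\begin{theorem} \label{thm:main}
Let $d\geq1$ be an integer, let $r,w\geq1$ be real, and put $\sigma=\sqrt{d(r-1)(w-1)}$. Let $\mathcal{U}_d$ be the class of unicast problems in which every receiver demands at most $d$ messages.
\begin{enumerate}
\item[\emph{(i)}] Every $\Bc\in\mathcal{U}_d$ satisfies
\begin{equation*}
(1-\sigma)\,\cf(G_u)\leq\beta_\Bc^*(r,w)\leq\cf(G_u).
\end{equation*}
\item[\emph{(ii)}] We have
\begin{equation*}
\inf_{\Bc\in\mathcal{U}_d}\frac{\beta_\Bc^*(r,w)}{\cf(G_u)}=\max\{1-\sigma,\,0\}.
\end{equation*}
\item[\emph{(iii)}] If $\sigma>1$, there are constants $C,c>0$, depending only on $d,r,w$, and problems in $\mathcal{U}_d$ with arbitrarily large $N$ such that $\beta_\Bc^*(r,w)\leq C$ and $\cf(G_u)\geq N^c$.
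\end{enumerate}
Parts \emph{(ii)} and \emph{(iii)} remain true if only linear codes are allowed.
\end{theorem}

\subsection{Proof of achievability for Theorem~\ref{thm:main}}

The upper bound in (i) is~\eqref{eq:clique}, which also gives the upper bound in (ii) when $\sigma=0$. Assume that $\sigma>0$.

We claim that for every rational $p>0$, every $k\geq1$ and every prime power $q$, either $\Bc_{k,q}$ or its reverse has a linear code with localities
\begin{equation} \label{eq:near}
\left(1+\Big(1+\frac1k\Big)p,\ \ 1+\Big(1+\frac1k\Big)\frac1p\right)
\end{equation}
and rate at most $C_0=2+\max\{p,1/p\}$. For $p\leq1$, apply Lemma~\ref{lma:cache} to the code of Lemma~\ref{lma:subspace}. The read locality is as claimed. The write locality is at most the rate, and the rate is at most
\begin{equation*}
1+\frac1k+\frac1p\leq1+\Big(1+\frac1k\Big)\frac1p.
\end{equation*}
For $p>1$, use this construction with $1/p$ and then apply Lemma~\ref{lma:reverse}. This proves the claim. In both cases, the fractional clique covering number $\chi_0$ of the problem is at least $\sqrt q$.

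Let $\mu\in(0,1]$ be any rational number with $\mu<\sigma$. Choose $k$ with $\mu(1+1/k)<\sigma$. The inequalities
\begin{equation} \label{eq:choice}
\mu\Big(1+\frac1k\Big)p<d(r-1),\qquad\mu\Big(1+\frac1k\Big)\frac1p<w-1
\end{equation}
hold at $p=\sqrt{d(r-1)/(w-1)}$, and hence at some nearby rational $p$. Send a fraction $\mu$ of each message with the code in~\eqref{eq:near}, and send the rest by fractional clique covering. This is possible for a suitable message length $m$. By~\eqref{eq:choice}, the combined code satisfies
\begin{equation*}
|R_i|\leq m+d(r-1)m,\qquad|S_j|\leq wm.
\end{equation*}
Its rate is at most $C_0+(1-\mu)\chi_0$.

Finally, let each receiver demand $d-1$ new messages that are known to all the other receivers. For each $t\in\{1,\dots,d-1\}$, transmit the sum of the $t$th new messages of all the receivers. Each new message influences $m$ symbols, and each receiver reads at most
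\begin{equation*}
m+d(r-1)m+(d-1)m=rdm
\end{equation*}
symbols. The resulting problem $\Bc\in\mathcal{U}_d$ thus has a linear code with localities $(r,w)$. Its graph contains the earlier graph as an induced subgraph, so $\cf(G_u)\geq\chi_0\geq\sqrt q$. Therefore
\begin{equation*}
\frac{\beta_\Bc^*(r,w)}{\cf(G_u)}\leq1-\mu+\frac{C_0+d-1}{\sqrt q}.
\end{equation*}
Letting $q\to\infty$ and then $\mu\to\min\{\sigma,1\}$ gives the upper bound in (ii).

If $\sigma>1$, take $\mu=1$. The rate is then at most $C=C_0+d-1$ for every $q$. For $q\geq d$, the number of messages satisfies $\sqrt q\leq N\leq q^{(2k+1)^2+1}$. This proves (iii) with $c=1/(2(2k+1)^2+2)$.

\subsection{Proof of converse for Theorem~\ref{thm:main}}

The following lemma rounds a code to a random clique.

\begin{lemma} \label{lma:round}
For every valid code for a unicast problem and every $\kappa>0$, there is a random clique $Q$ of $G_u$, possibly empty, such that for all $i\in[n]$ and $j\in W_i$,
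\begin{equation*}
\ell\cdot\Pr[j\in Q]\geq m-\frac{\kappa}{2}\big(|R_i|-m|W_i|\big)-\frac{1}{2\kappa}\big(|S_j|-m\big).
\end{equation*}
\end{lemma}
\begin{proof}
Take the functions $z_j$ of Lemma~\ref{lma:assign}. Choose $s$ uniformly from $[\ell]$. Let $\xi$ and $\xi'$ be uniform on $(0,1)$, independent of each other and of $s$, and set
\begin{equation*}
\theta=\frac{\xi}{\xi+\kappa\xi'}.
\end{equation*}
Given $s$, and independently of $\theta$, each receiver $u_i$ nominates at most one of its demands, choosing $j\in W_i$ with probability $z_j(s)$. These probabilities sum to at most one. Put a nominated message $j\in W_i$ into $Q$ if
\begin{equation} \label{eq:keep}
\alpha_i(s)\leq\theta<\gamma_j(s).
\end{equation}

Let $j\in W_i$ and $j'\in W_{i'}$ be distinct members of $Q$. Then $i\neq i'$, so $j'\notin W_i$. Also $\alpha_i(s)\leq\theta<\gamma_{j'}(s)$, so $j'\notin Y_i$ by Lemma~\ref{lma:order}. Hence $j'\in K_i$, and symmetrically $j\in K_{i'}$. Thus $Q$ is a clique.

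For every $t\geq0$ we have $\Pr[\xi\leq t\xi']\leq\mathbb{E}[t\xi']=t/2$, and likewise $\Pr[\xi'\leq t\xi]\leq t/2$. For $0\leq\alpha<1$ and $0<\gamma\leq1$, this gives
\begin{equation*}
\Pr[\theta<\alpha]\leq\frac\kappa2\cdot\frac{\alpha}{1-\alpha},\qquad
\Pr[\theta\geq\gamma]\leq\frac1{2\kappa}\cdot\frac{1-\gamma}{\gamma}.
\end{equation*}
A union bound on the two ways in which~\eqref{eq:keep} can fail shows that $\ell\cdot\Pr[j\in Q]$ is at least
\begin{equation*}
\sum_sz_j(s)\left(1-\frac\kappa2\cdot\frac{\alpha_i(s)}{1-\alpha_i(s)}-\frac1{2\kappa}\cdot\frac{1-\gamma_j(s)}{\gamma_j(s)}\right).
\end{equation*}
Now use $z_j([\ell])=m$, \eqref{eq:read} and~\eqref{eq:write}.
\end{proof}

Consider a code of rate $\beta$ with localities $(r,w)$ for a problem in $\mathcal{U}_d$. It satisfies $|R_i|-m|W_i|\leq d(r-1)m$ and $|S_j|-m\leq(w-1)m$. By Lemma~\ref{lma:round}, every vertex lies in $Q$ with probability at least $\rho_\kappa/\beta$, where
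\begin{equation*}
\rho_\kappa=1-\frac{\kappa\,d(r-1)}{2}-\frac{w-1}{2\kappa}.
\end{equation*}
Hence $\beta\geq\rho_\kappa\,\cf(G_u)$, an inequality that is trivial when $\rho_\kappa\leq0$. Since $\sup_{\kappa>0}\rho_\kappa=1-\sigma$, we obtain the lower bounds in (i) and (ii). This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Equality in the converse can occur with three receivers. For the directed $3$-cycle with $K_1=\{2\}$, $K_2=\{3\}$ and $K_3=\{1\}$, time-share equally among the three rotations of the code $(x_1+x_2,\,x_2+x_3)$. This gives $r=w=4/3$ and $\beta=2$, while $\sigma=1/3$ and $\cf(G_u)=3$.
\end{remark}

\begin{remark}
The converse tolerates decoding errors. Suppose only that $H(\xb_{W_i}|\cb_{R_i},\xb_{K_i})\leq\delta m$ for all $i$. The mutual information in~\eqref{eq:decode} is then at least $m|W|-\delta m$. In Lemma~\ref{lma:assign} we get $z_j([\ell])\geq(1-\delta)m$, and the right sides of~\eqref{eq:read} and~\eqref{eq:write} grow by at most $\delta m$. The same rounding gives
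\begin{equation*}
\frac{\beta}{\cf(G_u)}\geq1-\delta-\sqrt{\big(d(r-1)+\delta\big)(w-1+\delta)}.
\end{equation*}
By Fano's inequality, Theorem~\ref{thm:main} therefore also holds for codes with vanishing error probability.
\end{remark}

\subsection{Consequences}

A code of rate $\beta$ always has write locality at most $\beta$. Theorem~\ref{thm:main} thus applies to the model of~\cite{NKL,JN}, where only reading is constrained.

\begin{corollary} \label{cor:read}
Every $\Bc\in\mathcal{U}_d$ satisfies $\beta_\Bc^*(1,\infty)=\beta_\Bc^*(\infty,1)=\cf(G_u)$. For $r>1$,
\begin{equation*}
\beta_\Bc^*(r,\infty)\geq\min\left\{\frac{\cf(G_u)}{2},\ 1+\frac{1}{4d(r-1)}\right\}.
\end{equation*}
\end{corollary}
\begin{proof}
Every code has finite localities, and $\sigma=0$ if either of them equals one. For the second claim, suppose that a code has rate $\beta\leq1+1/(4d(r-1))$. Taking $w=\beta$ gives $\sigma\leq1/2$, so $\beta\geq\cf(G_u)/2$.
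\end{proof}

For three receivers, $G_u$ is perfect~\cite{JN}, so its fractional and integral clique covering numbers agree. In this case the formula for $\beta_\Bc^*(1,\infty)$ is the main theorem of~\cite{JN}.

In the next result, an undirected graph represents the single unicast problem in which each receiver knows the messages of its neighbors.

\begin{corollary} \label{cor:random}
Fix $r,w\geq1$ with $\sigma=\sqrt{(r-1)(w-1)}<1$.
\begin{enumerate}
\item[\emph{(i)}] For the random graph $G(N,1/2)$, with probability tending to one,
\begin{equation*}
\beta_\Bc^*(r,w)\geq(1-\sigma)\frac{N}{2\log_2N}.
\end{equation*}
\item[\emph{(ii)}] For every $\eta>0$, it is NP-hard to approximate $\beta_\Bc^*(r,w)$ within a factor $N^{1-\eta}$ on single unicast problems.
\end{enumerate}
\end{corollary}
\begin{proof}
For $t=\lceil2\log_2N\rceil$, the expected number of cliques of size $t$ is at most $2^{t/2}/t!$, which tends to zero. So $\cf(G_u)\geq N/(2\log_2N)$ with probability tending to one, and (i) follows.

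The chromatic number of the complement of $G_u$ lies between $\cf(G_u)$ and $(1+\ln N)\cf(G_u)$~\cite{Lov}. By Theorem~\ref{thm:main}, it is within a factor $O(\log N)$ of $\beta_\Bc^*(r,w)$. Approximating the chromatic number within $N^{1-\eta/2}$ is NP-hard~\cite{Zuc}, which proves (ii).
\end{proof}

For scalar linear codes over a fixed finite field, a bound of order $N/\log N$ is known without any locality assumption~\cite{GRW}. Part (i) needs $\sigma<1$, but it allows non-linear codes and every message length.

Our last result shows that the two localities can be cheap separately and expensive together.

\begin{corollary} \label{cor:both}
For each $k\geq2$ there is a single unicast problem $\Bc$ with $N=2^{k-1}(2^k-1)$ messages such that, for every rational $\varepsilon\in(0,1)$, both $\beta_\Bc^*(1+\varepsilon,\infty)$ and $\beta_\Bc^*(\infty,1+\varepsilon)$ are at most $(k-1)(1+1/\varepsilon)$, whereas
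\begin{equation*}
\beta_\Bc^*(2-\varepsilon,\,2-\varepsilon)\geq\varepsilon\,(2^k-1).
\end{equation*}
\end{corollary}
\begin{proof}
Index the messages by the pairs $(\pmb{a}_j,\pmb{b}_j)\in\Fb_2^k\times\Fb_2^k$ with $\pmb{a}_j^{\sf T}\pmb{b}_j=1$. Let $j\in Y_i$ exactly when $\pmb{a}_i^{\sf T}\pmb{b}_j=0$. The matrices $D_i=\pmb{a}_i^{\sf T}$ and $E_j=\pmb{b}_j$ form a linear code of rate $k$. Lemma~\ref{lma:cache} with $p=\varepsilon/(k-1)$ gives the first upper bound. Swapping the two vectors in each pair is an isomorphism between the problem and its reverse, so Lemma~\ref{lma:reverse} gives the second.

In a nonempty clique, $\pmb{a}_i^{\sf T}\pmb{b}_j=1$ for all members $i,j$. Suppose that the vectors $\pmb{a}_i$ of the clique span a space of dimension $t$. They lie in an affine hyperplane of that space, so they take at most $2^{t-1}$ values. The vectors $\pmb{b}_j$ satisfy $t$ independent affine equations, so they take at most $2^{k-t}$ values. Every clique thus has at most $2^{k-1}$ vertices, and $\cf(G_u)\geq2^k-1$. Apply Theorem~\ref{thm:main} with $\sigma=1-\varepsilon$.
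\end{proof}

\section{Conclusion}

Over unicast problems with at most $d$ demands per receiver, the infimum of the ratio between the optimal rate at localities $(r,w)$ and the fractional clique covering number is $\max\{1-\sqrt{d(r-1)(w-1)},\,0\}$. The converse holds for all codes with fixed read sets. The codes that approach this ratio are linear, but they use very long messages, and we have not optimized their length. Two questions remain open above the threshold: the largest exponent $c$ in Theorem~\ref{thm:main}(iii), and whether random graphs require rate $\Omega(N/\log N)$ for every fixed pair $(r,w)$.

\begin{thebibliography}{99}

\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

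\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\bibitem{HL} I.~Haviv and M.~Langberg, ``On linear index coding for random graphs,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1107.0390.

\bibitem{NKL} L.~Natarajan, P.~Krishnan, and V.~Lalitha, ``On locally decodable index codes,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.03895.

\bibitem{KSCF} M.~Karmoose, L.~Song, M.~Cardone, and C.~Fragouli, ``Privacy in index coding: $k$-limited-access schemes,'' arXiv:1809.08263, 2018.

\bibitem{MCW} A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Update-efficiency and local repairability limits for capacity approaching codes,'' arXiv:1305.3224, 2013.

\bibitem{VCT} S.~Vatedka, V.~Chandar, and A.~Tchamkerten, ``$O(\log\log n)$ worst-case local decoding and update efficiency for data compression,'' arXiv:2001.08679, 2020.

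\bibitem{NKLD} L.~Natarajan, P.~Krishnan, V.~Lalitha, and H.~Dau, ``Locally decodable index codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020, arXiv:1910.08745.

\bibitem{JN} S.~K. Joy and L.~Natarajan, ``Index codes with minimum locality for three receiver unicast problems,'' arXiv:1904.04753, 2019.

\bibitem{Fuj} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, no.~2, 1980.

\bibitem{Edm} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier, \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{Top} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, 1978.

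\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{TWB} I.~Tamo, Z.~Wang, and J.~Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{Lov} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, no.~4, 1975.

\bibitem{Zuc} D.~Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory Comput.}, vol.~3, 2007.

\bibitem{GRW} A.~Golovnev, O.~Regev, and O.~Weinstein, ``The minrank of random graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\end{thebibliography}

\end{document}
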